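# The Price of an Unknown Graph in Causal Bandits, for Every Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a causal bandit learner that can intervene on all variables may lose by not knowing the causal graph. Existing answers concern particular outcome models, such as additive ones. We allow an arbitrary class of outcome mechanisms with $s$ parents, each taking $M$ values, and give one black-box reduction that emulates any algorithm that is told the parents. For fixed $M$, it multiplies the sample complexity by $\tilde O(s^{\max\{1,(M-1)/2\}})$, and it multiplies a regret bound $\sqrt{dT}$ with $d\ge s$ by the square root of this factor. The cost does not depend on the number of other variables, and no faithfulness or minimum-effect condition is needed. We prove matching lower bounds, also for growing $M$, where the price eventually becomes exponential in $s$. For classes invariant under relabeling the values of a variable, the factor is $\tilde O(s)$ for every $M$.

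## 1 Introduction

A laboratory controls hundreds of conditions and believes that only a dozen act directly on the yield of a reaction. How many experiments would it save if someone named the dozen? Does the answer depend on what it assumes about the chemistry? These questions ask for the value of the causal graph in the causal bandit problem of Lattimore et al. (2016), where a learner tries interventions in order to maximize the mean of an outcome $Y$.

Malek, Aglietti and Chiappa (2023) observed that, when $Y$ is not confounded with its ancestors, setting all variables at once has the same effect as setting the parents of $Y$. They showed that the problem is exponentially hard without assumptions on the outcome, and gave an efficient algorithm for additive outcomes. In their experiments it came close to an *oracle* that is told the parents, and they concluded that ignorance of the parents costs little. Shahverdikondori et al. (2026) proved such a conclusion for unrestricted outcomes, where the oracle itself needs exponentially many samples. Other work on unknown graphs, such as Lu et al. (2021) and Konobeev et al. (2023), searches for the parents with single-variable interventions.

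Is the small cost a feature of these two outcome models, or a general law? The obvious reductions do not decide this. Learning all parents first can be far harder than optimizing, since a parent may matter only at a rare configuration. Treating every variable as a parent enlarges the model class, and the oracle's guarantee need not survive. The oracle can also run experiments that the learner cannot specify, such as setting exactly half of the parents to one.

We answer the question for all outcome models at once. Let $\rho=\rho(s,M)$ be the reciprocal of the probability that $s$ independent draws reproduce a prescribed, most even, vector of value counts when drawn with the matching frequencies. Our main result is the following.

> Whatever is assumed about the outcome, a problem that the oracle solves with $n$ samples can be solved without the graph, to any constant additional accuracy, with $\tilde O((s+\rho)n)$ samples. For some assumptions, $\tilde\Omega((s+\rho)n)$ samples are necessary.

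Here $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $s$, $\rho$, $n$ and, for regret, the horizon.

| Values per variable | Worst-case price of an unknown graph |
|---|---|
| $M=2$ or $3$ | $s$ |
| fixed $M\ge 3$ | $s^{(M-1)/2}$ |
| $M\ge s$ | $e^{s}$, up to factors polynomial in $s$ |

The general idea of running an algorithm on the variables found so far, and looking for another variable when this goes wrong, is due to Blum et al. (1995); see also Bshouty and Hellerstein (1998) and, recently, Bshouty and Haddad (2026). Those reductions concern learning or testing noiseless Boolean classes with closure properties, such as closure under fixing variables. We have noise and no such closure, and we need an overhead that is exact up to logarithms.

We borrow several other tools. Random grouping of variables comes from junta testing (Fischer et al., 2004; Blais, 2009). Iyer et al. (2021) and Chen et al. (2021) detect relevant variables through first-order statistics of random restrictions. Spending equal effort on all scales is Levin's strategy (see Goldreich, 2014). Lemma 4.3 is in the spirit of the forward–backward martingale argument of Lyons and Zheng (1988). The new ingredients are the online emulation, and a search procedure whose cost per parent stays small even when the informative interventions are rare.

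Section 2 states the problem and the lower bound. Section 3 explains how to imitate an oracle experiment, and Section 4 gives the algorithm and its guarantees. Proofs are in Appendix A.

## 2 Causal Bandits with Unknown Graphs and General Outcomes

**Notation.** We write $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants. Logarithms are natural unless a base is shown.

### 2.1 Problem Formulation

The variables $X_1,\dots,X_K$ take values in $[M]$, and $Y$ has $s\ge2$ parents among them. There is no latent confounding between $Y$ and its ancestors. Given the values $z$ of its parents, $Y$ is 1-sub-Gaussian with mean $f(z)\in[0,1]$. The noise law may depend on $z$, and the rest of the causal model is arbitrary. The best achievable mean is $f^*=\max_z f(z)$, and it is attained by a *global* intervention, which sets every $X_k$.

An *outcome model* is any set $\mathcal F$ of functions $[M]^s\to[0,1]$ that is closed under permuting arguments. This closure only expresses that a graph does not order the parents of a node. The learner knows $\mathcal F$, and hence $s$. An algorithm is $(\epsilon,\delta)$-PAC if, for every admissible causal model, its output has mean at least $f^*-\epsilon$ with probability at least $1-\delta$.

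Let $N_K(\mathcal F,\epsilon)$ be the least sample budget of an $(\epsilon,1/3)$-PAC learner that does not know the graph. It may use any interventions and observe all variables. An *oracle algorithm* is told the parents and plays points of $[M]^s$; its least budget is $N^\circ(\mathcal F,\epsilon)$. Revealing the whole graph would not reduce this worst-case budget. Indeed, the $X_k$ may all be constants, in which case every intervention is equivalent to a global one and only $Y$ is informative.

### 2.2 The Cost of Matching Value Counts

Let $\tau=(\tau_1,\dots,\tau_M)$ be nonnegative integers with sum $u\geq1$. The probability that $u$ independent draws from $\tau/u$ have counts exactly $\tau$ is $1/\rho(\tau)$, where
$$
\rho(\tau)=\frac{\prod_a\psi(\tau_a)}{\psi(u)},\qquad \psi(k)=\frac{k!\,e^k}{k^k},\qquad \psi(0)=1 .
$$
Define $\rho=\rho(s,M)$ as the maximum of $\rho(\tau)$ over $\tau$ with sum $s$.

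The ratio $\psi(k+1)/\psi(k)=e(1+1/k)^{-k}$ decreases in $k$. Hence the most even $\tau$ attains the maximum, and $\rho(\tau)\le\rho$ whenever $u\le s$. Since $\sqrt{2\pi k}\le\psi(k)\le e\sqrt k$ for $k\ge1$, we have $\rho=\Theta(s^{(M-1)/2})$ for fixed $M$. For $M\ge s$ we have $\rho=s^s/s!$.

### 2.3 An Unknown Graph Can Be Costly

**Theorem 2.1.** *Let $s\ge C$, $M\ge2$, $K\ge s^2$ and $C\log^3 s\le n\le2^{s/6}$. There is an outcome model $\mathcal F$ with*
$$
N^\circ(\mathcal F,0)\le n,\qquad N_K(\mathcal F,1/4)\ \ge\ c\Big(\rho+\frac{s}{\log^3(sn)}\Big)n .
$$

The two terms have different causes. For the first, all good interventions have one particular vector of counts on the parents. For the second, a few parents are almost invisible. The oracle identifies them by elimination, while the learner must locate the visible parents among all $K$ variables. We now show that no outcome model is harder than these two.

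## 3 Imitating an Oracle Experiment

Fix an oracle algorithm $\mathcal A$ that runs for $n\ge1$ rounds, and put
$$
\lambda=C_0\log(2s\rho n),\qquad \kappa=1+\rho/s,\qquad v_0=10^{-4}/n .
$$
We write $a\lesssim b$ if $a\le\lambda^Cb$, and call a quantity *moderate* if it is at most $(2s\rho n\lambda)^C$. These constants $C$ never depend on $C_0$. The absolute constant $C_0$ is chosen last, so large that $e^{-\lambda}$ times each moderate quantity below is at most $10^{-3}$.

**Grouping.** Assign the variables independently and uniformly to $20s^2$ groups, and always give the members of a group the same value. With probability at least $39/40$, no two parents share a group. The groups then form an instance with the same mechanism. In the algorithm and its analysis we therefore take $K=20s^2$.

**Queries.** For $x\in[M]^K$, let
$$
g(x)=\tfrac12\,\mathbb E[Y\mid \mathrm{do}(x)]+\tfrac14\ \in[\tfrac14,\tfrac34].
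$$
A *query* at $x$ averages $\lceil8\lambda\rceil$ outcomes to get $\bar Y$. It returns a random bit whose mean is $\bar Y/2+1/4$, clipped to $[0,1]$. By the sub-Gaussian tail bound, clipping changes the overall mean by at most $\int_{1/2}^\infty e^{-4\lambda r^2}dr\le e^{-\lambda}$. We call a query *exact* if it returns a Bernoulli$(g(x))$ bit. The lemmas below assume exact queries, and Theorem 4.5 accounts for the difference.

**Slots.** Call the $s$ coordinates of $\mathcal A$'s actions *slots*. The learner keeps a set $R$ of parents found so far, each $k\in R$ occupying its own slot $\phi(k)$. Suppose $\mathcal A$ requests $z\in[M]^s$. Let $\tau$ be the value counts of $z$ on the $u=s-|R|$ free slots. Define two distributions on $[M]^K$:

- Under $P$, each $k\in R$ has value $z_{\phi(k)}$, and the other coordinates are drawn independently from $\tau/u$. If $u=0$, they equal 1.
- $Q$ is $P$ conditioned on the $u$ unfound parents having counts exactly $\tau$.

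If the unfound parents occupy the free slots in uniformly random order, then $Q$ describes the experiment that $\mathcal A$ requested. The learner can only sample from $P$. We have $Q\le\rho P$ pointwise.

Let $\theta$ be a median of $g$ under $P$, and define the *discrepancy*
$$
v=\mathbb E_{x\sim(P+Q)/2}\,(g(x)-\theta)^2 .
$$
When $v$ is small, a query drawn from $P$ is a good substitute for the requested experiment. When $v$ is large, we want to find new parents. A direct approach pays a factor $\rho$ to encounter $Q$, and pays it again for each parent, which gives a price of $s\rho$. To reach $s+\rho$, we show that a discrepancy that is hard to encounter exposes many parents at once.

## 4 Oracle Emulation

### 4.1 Deriving the Search Procedure

Let $\mathsf N_t(x)$ be the law obtained from $x$ by redrawing each coordinate, independently with probability $t$, from its marginal under $P$. This kernel is reversible with respect to $P$. Applying it spreads $Q$ out quickly.

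**Lemma 4.1.** *For $0<t\le1$, the density of $Q\mathsf N_t$ with respect to $P$ is $\lesssim\kappa/t$.*

Put $J=\lceil\log_2s\rceil+1$ and $\beta=1/(4J)$, and let $t_j=2^{j-J}$ for $j\in[J]$. Call $x$ *$(t,\Delta,\beta)$-unstable* if
$$
\mathbb P_{y\sim\mathsf N_t(x)}\big(|g(y)-g(x)|\ge\Delta\big)\ge\beta .
$$

**Lemma 4.2.** *If $v\ge v_0$, there are $t\in\{t_1,\dots,t_J\}$ and a power of two $\Delta\le1$ such that $\Delta^2\gtrsim v$ and*
$$
p:=P\big(x\text{ is }(t,\Delta,\beta)\text{-unstable}\big)\gtrsim\frac{tv}{\kappa\Delta^2}.
$$

The bound weakens as $t$ decreases. In compensation, a point that is unstable at rate $t$ will reveal about $1/t$ parents or more.

To extract them from noisy data, we test many variables simultaneously. Take $x,y\in[M]^K$, a set $A\subseteq[K]$ and uniform signs $\zeta\in\{\pm1\}^K$. Let $x^{A,\zeta}$ equal $y_k$ at those $k\in A$ with $\zeta_k=-1$, and equal $x_k$ elsewhere. Define
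$$
b_k(x,y,A)=\mathbb E_\zeta\big[\zeta_k\,g(x^{A,\zeta})\big].
$$
This vanishes unless $k\in A$ is a parent with $x_k\ne y_k$. One query at $x^{A,\zeta}$, multiplied by $\zeta_k$, is an unbiased estimate of $b_k$ for every $k$ at once.

For an ordering $\omega$ of $[K]$, let $A_j=\{\omega(1),\dots,\omega(j)\}$ and
$$
W(x,y,\omega)=\sum_{j=1}^K b_{\omega(j)}(x,y,A_j)^2 .
$$

**Lemma 4.3.** *Let $x\sim P$ and $y\sim\mathsf N_t(x)$. For every $\omega$ and $a>0$,*
$$
\mathbb P\Big(|g(x)-g(y)|\ge2a,\ \ W(x,y,\omega)+W(y,x,\omega)\le\frac{a^2}{2\lambda}\Big)\le4e^{-\lambda}.
$$

The exceptional probability is small enough that the lemma remains useful at the rare points of Lemma 4.2. This leads to the following procedure.

**Algorithm 1: Probe.** A *trial* with parameters $(t,\Delta,\gamma,B)$ has two stages.

1. *Screen.* Draw $B$ independent points $x\sim P$. For each, draw $\lceil8\lambda/\beta^2\rceil$ neighbors from $\mathsf N_t(x)$. Estimate $g$ at the point and at each neighbor, using $\lceil32\lambda/\Delta^2\rceil$ queries for each estimate. A point *passes* if at least a fraction $\beta/2$ of its neighbors have estimates at least $3\Delta/4$ away from its own. Select the first point $x$ that passes, and stop if there is none.
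2. *Harvest.* Repeat the following $1/t$ times.
   - Draw $y\sim\mathsf N_t(x)$, and let $(x',y')$ be $(x,y)$ or $(y,x)$ with equal probability.
   - Draw $j\in[K]$ with probability proportional to $1/j$, and a uniform $j$-element set $A\subseteq[K]$.
   - Estimate all $b_k(x',y',A)$ from $\lceil8\lambda/\gamma^2\rceil$ queries with fresh signs. Report each $k\notin R$ whose estimate has absolute value at least $\gamma/2$.

The *cost* of a trial is its number of queries when both stages run. Parameters are *admissible* if $t\in\{t_1,\dots,t_J\}$, the numbers $1/\Delta,1/\gamma,B$ are powers of two in $[1,e^\lambda]$, and $\Delta^2/(t\gamma^2)\le\lambda^{C_1}s$. Here $C_1$ is a sufficiently large absolute constant.

Probe chooses admissible parameters uniformly. It runs the trial with probability $1/\text{cost}$ and otherwise does nothing.

**Lemma 4.4.** *Suppose $R\subseteq\mathrm{pa}(Y)$. Probe makes at most one query in expectation. For an absolute constant $C_2\geq1$ and $\Lambda=\lambda^{C_2}\kappa$:*

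1. *if $v\ge v_0$, it reports at least $v/\Lambda$ distinct new parents in expectation;*
2. *it reports a non-parent with probability at most $2Ke^{-\lambda}$;*
3. *the expected sum of $|g(x)-\theta|$ over its queries $x$ is $\lesssim\sqrt{sv}$.*

### 4.2 The Emulation Algorithm

There are only $s$ parents to find, so Lemma 4.4 limits the total discrepancy over any number of calls. We dilute this total by slowing $\mathcal A$ down by the factor
$$
H=\lceil10^4\Lambda s\rceil,\qquad s+\rho\le H\lesssim s+\rho .
$$

**Algorithm 2: Emulate.** Start with $R=\emptyset$. For $i=1,\dots,n$:

1. Receive the action $z^i$ from $\mathcal A$.
2. For $h=1,\dots,H$, perform the following *step*. Form $P$ from $z^i$ and the current slots. Query one point drawn from $P$, obtaining a bit $w_h$. Run Probe. Add each reported variable to $R$ in a uniformly random free slot, if one remains.
3. Draw $h\in[H]$ uniformly, and give $\mathcal A$ the outcome $2w_h-1/2$.

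The algorithm $\mathcal A$ is never restarted. In the *idealized run*, grouping succeeds, queries are exact, and reported non-parents are ignored. For the analysis, we finally place any unfound parents in the remaining slots at random. This makes $\phi$ a bijection from $\mathrm{pa}(Y)$ to $[s]$. Let $f_\phi(z)$ be the mean outcome when each parent $k$ is set to $z_{\phi(k)}$, so that $f_\phi\in\mathcal F$.

In the *oracle experiment*, $\phi$ is uniform, and $\mathcal A$ receives outcomes in $\{-1/2,3/2\}$ with mean $f_\phi(z^i)$. These outcomes are 1-sub-Gaussian by Hoeffding's lemma, so every guarantee of $\mathcal A$ applies there.

**Theorem 4.5 (emulation).** *The idealized run makes at most $2nH$ queries in expectation. Its discrepancies satisfy $\mathbb E\sum_{\rm steps}v\le2\cdot10^{-4}H$. The joint law of $\phi$ and the transcript of $\mathcal A$ is within total variation distance $1/20$ of their law in the oracle experiment. The actual run can be coupled to agree with the idealized run with probability at least $19/20$.*

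The emulation uses no information about $\mathcal F$ beyond $s$ and $M$. It transfers both standard kinds of guarantee.

**Theorem 4.6 (sample complexity).** *Suppose an oracle algorithm with $n\ge1$ samples is $(\epsilon,1/3)$-PAC for $\mathcal F$. For every $K$ and all $\eta,\delta\in(0,1)$, there is an $(\epsilon+\eta,\delta)$-PAC learner that does not know the graph and uses at most*
$$
C\Big((s+\rho)\,n\log^C(2s\rho n)+\frac{\rho}{\eta^2}\Big)\log^2\frac2\delta
$$
*global interventions.*

Take constants $\epsilon\ge0$ and $\eta>0$ with $\epsilon+\eta\le1/4$. In the range of Theorem 2.1, the two bounds combine to give
$$
\max_{\mathcal F:\ N^\circ(\mathcal F,\epsilon)\le n}N_K(\mathcal F,\epsilon+\eta)=\tilde\Theta\big((s+\rho)\,n\big).
$$

The regret of a sequence of interventions is the sum of the gaps between $f^*$ and their means.

**Theorem 4.7 (regret).** *Let $T\ge2$ and $n=\lceil T/(s+\rho)\rceil$. Suppose an oracle algorithm has expected regret at most $\mathcal R$ over $n$ rounds throughout $\mathcal F$. Then a learner that does not know the graph has expected regret $\tilde O\big((s+\rho)(\mathcal R+\sqrt{sn})\big)$ over $T$ rounds.*

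*In particular, for $d\ge s$ and $T\ge s+\rho$, oracle regret $\tilde O(\sqrt{dT})$ becomes $\tilde O(\sqrt{(s+\rho)dT})$. The factor $\sqrt{s+\rho}$ cannot be improved in general, beyond logarithms.*

**Categorical variables.** Many assumptions give no special meaning to the names of the values. Examples are additivity and additivity with interaction terms of bounded order. For these, the alphabet size has no effect on the price.

**Corollary 4.8.** *If $\mathcal F$ is closed under cyclically shifting the values of any one argument, Theorems 4.5 and 4.6 and the upper bound of Theorem 4.7 hold with $\rho$ replaced by 1.*

**Latent confounders.** If $Y$ is confounded with its ancestors, leaving a variable alone may be optimal. Encode that choice as an additional value, and let $s$ now count the ancestors of $Y$. The mean outcome is then a *response function* on $[M+1]^s$.

**Corollary 4.9.** *Allow arbitrary latent confounding, and suppose $Y$ is 1-sub-Gaussian with mean in $[0,1]$ under every intervention. Let $\mathcal F$ be any permutation-closed class of response functions, and let $\mathcal A$ be a bandit algorithm for $\mathcal F$ that is told the ancestors and observes only $Y$. The upper bounds of Theorems 4.6 and 4.7 hold with $\rho=\rho(s,M+1)$, using interventions that need not be global. For binary variables the price is still $\tilde O(s)$.*

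## 5 Discussion

When all variables can be set, the worst-case value of the causal graph is $s+\rho$, up to logarithmic factors. For a fixed alphabet, any outcome model that has polynomial sample complexity with known parents therefore also has it with an unknown graph. The learner does not have to find all the parents. It needs only those that would noticeably change the results of the oracle's own experiments.

The price is a worst case over outcome models, and a particular model may have a smaller one. Our logarithmic factors include powers of $\log n$ and $\log\rho$, which are polynomial in $s$ when $n$ or $\rho$ is exponential. We have not optimized these factors or evaluated the algorithm empirically. We also assume that $s$ is known, or equivalently that the oracle is given a set of $s$ variables containing the parents.

Two questions remain open. Is the factor $s$ in Corollary 4.8 necessary? Can Corollary 4.9 be extended to oracles that exploit observations of the variables they leave alone?

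## References

- Blais, E. Testing juntas nearly optimally. *STOC*, 2009.
- Blum, A., Hellerstein, L., and Littlestone, N. Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS*, 1995.
- Bshouty, N. H. and Haddad, G. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615, 2026.
- Bshouty, N. H. and Hellerstein, L. Attribute-efficient learning in query and mistake-bound models. *JCSS*, 1998.
- Chen, X., Jayaram, R., Levi, A., and Waingarten, E. Learning and testing junta distributions with subcube conditioning. *COLT*, 2021.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Fischer, E., Kindler, G., Ron, D., Safra, S., and Samorodnitsky, A. Testing juntas. *JCSS*, 2004.
- Goldreich, O. On multiple input problems in property testing. *APPROX/RANDOM*, 2014.
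- Iyer, V., Tal, A., and Whitmeyer, M. Junta distance approximation with sub-exponential queries. *CCC*, 2021.
- Konobeev, M., Etesami, J., and Kiyavash, N. Causal bandits without graph learning. arXiv:2301.11401, 2023.
- Lattimore, F., Lattimore, T., and Reid, M. D. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.
- Lu, Y., Meisami, A., and Tewari, A. Causal bandits with unknown graph structure. *NeurIPS*, 2021.
- Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- Malek, A., Aglietti, V., and Chiappa, S. Additive causal bandits with unknown graph. *ICML*, 2023.
- Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- Shahverdikondori, M., Etesami, J., and Kiyavash, N. Graph learning is suboptimal in causal bandits. *AISTATS*, 2026.

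## Appendix A. Proofs

We use Median Elimination (Even-Dar et al., 2006). It finds an $\eta$-optimal arm among $m$ with probability $1-\delta$ using $O(m\eta^{-2}\log(2/\delta))$ samples. Its analysis needs only Hoeffding-type tails, so it applies to 1-sub-Gaussian outcomes.

We also use the following *dyadic bound*. If $Z\in[0,1]$ and $\mathbb EZ^2\ge w$, with $1/w$ moderate, then some power of two $\Delta\le1$ satisfies
$$
\Delta^2\,\mathbb P(Z\ge\Delta)\gtrsim w. \tag{1}
$$
Indeed, $Z^2\le w/2+\sum4\Delta^2\mathbf 1\{Z\ge\Delta\}$, where the sum is over the $\lesssim1$ powers of two with $w/8<\Delta^2\le1$.

### Proof of Theorem 2.1

We give one class for each term and take the harder of the two. All $X_k$ are constant unless intervened on, so we may regard every action as global. In both classes, every suboptimal action has gap at least $1/2$. We count the output of a learner with budget $N$ as its $(N+1)$st action.

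*The term $\rho n$.* Let $\tau$ be the most even counts, and let $\Sigma\subseteq[M]^s$ be the set of strings with these counts. Put $m=\lfloor n/C'\rfloor$ for a large constant $C'$. Then $m\le2^{s/6}\le\binom s{\lfloor s/2\rfloor}\le|\Sigma|$. Let $\mathcal F$ consist of the indicators of all sets $U\subseteq\Sigma$ of size $\lceil|\Sigma|/m\rceil$.

The oracle draws $2m$ uniform points of $\Sigma$, which meet $U$ with probability at least $1-e^{-2}$. It then runs Median Elimination with $(\eta,\delta)=(1/2,1/6)$. It succeeds with probability at least $2/3$, using $O(m)\le n$ samples.

For the learner, fix $U$, use no noise, and let the parents be a uniform ordered tuple of distinct variables. Fix an action $x$ with empirical value distribution $\nu$. Since $K\ge s^2$, a tuple sampled with replacement is distinct with probability at least $1/2$. Hence $x$ is optimal with probability at most
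$$
2\nu^{\otimes s}(U)=2\,\frac{|U|}{|\Sigma|}\,\nu^{\otimes s}(\Sigma)\le\frac4{m\rho}.
$$
Here we used that $\nu=\tau/s$ maximizes $\nu^{\otimes s}(\Sigma)$. The learner sees only zeros until it plays an optimal action. It therefore succeeds with probability at most $4(N+1)/(m\rho)$, which forces $N\ge c\rho n$.

*The term $sn/\log^3(sn)$.* Read the value 1 as the bit 1 and all other values as the bit 0. For a small constant $c'$, put
$$
N=\Big\lfloor\frac{c'sn}{\log^3(sn)}\Big\rfloor,\qquad a=\sqrt{\frac s{20N}},\qquad r=\lceil\log_{3/2}(4N+4)\rceil .
$$
If the constant $C$ in the theorem is large, then $s\le N\le2^{s/5}$, $a\le1/2$ and $r\le s/2$. For each $r$-element set $S\subseteq[s]$, define
$$
f_S(z)=\begin{cases}1,& z\text{ is the indicator vector of }S,\\[2pt] a\,\big(\sum_{k\notin S}z_k \bmod 2\big),&\text{otherwise.}\end{cases}
$$
Let $\mathcal F$ be the set of these functions.

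The oracle draws $\ell=\lceil r\log_2s\rceil+4$ uniform bit strings. With probability at least $0.9$, none is the indicator of $S$. With $O(a^{-2}\log\ell)$ samples at each string, it reads all $\ell$ parities with error probability at most $0.1$. Another $r$-element set has the same parities with probability at most $s^r2^{-\ell}\le1/16$. So the oracle finds $S$ with probability at least $2/3$. It uses $O((N/s)\log^3N)\le n$ samples.

For the learner, use standard Gaussian noise. Choose uniformly two disjoint sets $O,S\subseteq[K]$ of sizes $s-r$ and $r$, which together form the parents. An action is optimal exactly when it is 0 on $O$ and 1 on $S$. Let $\mathbb P_1$ be the model whose mean is always $a$ times the parity on $O$. It differs from the true model only at optimal actions. The probability of ever playing such an action is therefore the same in both models, and we bound it under $\mathbb P_1$.

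Under $\mathbb P_1$, the set $S$ is uniform outside $O$, given $O$ and all the actions. An action with at most $K/2$ ones covers $S$ with probability at most $(K/(2(K-s)))^r\le(2/3)^r$. Such actions contribute at most $(N+1)(2/3)^r\le1/4$.

Let $E$ be the event that some action with more than $K/2$ ones vanishes on $O$. Under the pure-noise model $\mathbb P_0$, the actions are independent of $O$, so
$$
\mathbb P_0(E)\le(N+1)2^{-(s-r)}\le2^{-s/4}.
$$
Also $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Na^2/2=s/40$. By data processing,
$$
\mathbb P_1(E)\le\frac{s/40+\log2}{(s/4)\log2}\le\frac14 .
$$
The learner succeeds with probability at most $1/2$, so $N_K(\mathcal F,1/4)>N$. ∎

### Proof of Lemma 4.1

If $u=0$, then $Q=P$. Otherwise, order the $d$ nonzero counts as $\tau_1\ge\dots\ge\tau_d$, and put $\Psi=\prod_{a>3}\psi(\tau_a)$. By reversibility, the density at $x$ is $\rho(\tau)$ times the probability that $y\sim\mathsf N_t(x)$ has counts $\tau$ on the unfound parents.

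Condition on which unfound parents are redrawn, and let $m$ be their number. Their new values must have some specified counts $\sigma$. For $m\ge1$, this has probability either zero or
$$
\psi(m)\prod_a\mathbb P\big(\mathrm{Poisson}(m\tau_a/u)=\sigma_a\big).
$$
A Poisson law with mean $\mu$ has atoms of size at most $\mu^{-1/2}$. Use this for $a\le\min\{d,3\}$, and bound the other factors by 1. The conditional density is then at most
$$
\frac{\psi(m)}{\psi(u)}\,\Psi\prod_{a\le\min\{d,3\}}\psi(\tau_a)\sqrt{\frac u{m\tau_a}}\ \le\ C\,\frac um\,\Psi .
$$
For $m=0$ it is at most $\rho(\tau)\le Cu\Psi$. Since $m\sim\mathrm{Bin}(u,t)$, we have $\mathbb E[1/(m+1)]\le1/(t(u+1))$. So the density is at most $C\Psi/t$.

It remains to show $\Psi\lesssim\kappa$. If $d\le3$, then $\Psi=1$. Otherwise, form counts with sum $s$ by keeping $\tau_a$ for $a>3$ and splitting the remainder evenly among the first three values. The remainder is at least $3s/d$, so each of the three parts is at least $\lfloor s/d\rfloor\ge s/(2d)$. These counts show that
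$$
\rho\ge c\,\Psi\,s/d^{3/2}\qquad\text{and}\qquad\rho\ge e^d/\psi(s).
$$
The second inequality gives $d\le\lambda$. The first then gives $\Psi\lesssim\rho/s$. ∎

### Proof of Lemma 4.2

Draw $x^0\sim(P+Q)/2$ and apply (1) to $Z=|g(x^0)-\theta|/J$. This gives $\Delta$ such that $q=\mathbb P(Z\ge\Delta)$ satisfies $q\Delta^2\gtrsim v$. In particular, $\Delta^2\gtrsim v$.

Draw $x^j\sim\mathsf N_{t_j}(x^{j-1})$ for $j=1,\dots,J$. Since $t_J=1$, the point $x^J$ has law $P$ and is independent of $x^0$. Condition on any $x^0$ with $Z\ge\Delta$. Because $\theta$ is a median, $|g(x^J)-g(x^0)|\ge J\Delta$ with probability at least $1/2$. On that event, some transition changes $g$ by at least $\Delta$.

The probability that this happens at some transition $j$ whose starting point is not $(t_j,\Delta,\beta)$-unstable is at most $J\beta=1/4$. Hence, for some $j$,
$$
\mathbb P\big(x^{j-1}\text{ is }(t_j,\Delta,\beta)\text{-unstable}\big)\ge\frac q{4J}.
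$$

The law of $x^{j-1}$ has density $\lesssim\kappa/t_j$ with respect to $P$. For $j=1$, this holds because the density is at most $\rho$ and $t_1\le1/s$. For $j\ge2$, the preceding kernels compose to $\mathsf N_{t'}$ with $t'\ge t_j/2$, and Lemma 4.1 applies. Taking $t=t_j$ gives $p\gtrsim qt/\kappa\gtrsim tv/(\kappa\Delta^2)$. ∎

### Proof of Lemma 4.3

The pairs $(x_k,y_k)$ are independent, and each is exchangeable. We may therefore generate $(x,y)$ from a pair with the same law by drawing uniform signs $\xi$ and swapping the $k$th coordinates when $\xi_k=-1$. Condition on the pair before swapping. Then $g(x)=F(\xi)$ and $g(y)=F(-\xi)$ for a fixed function $F$, whose mean we denote by $\bar F$.

Let $F_j=\mathbb E[F\mid\xi_k,\ k\notin A_j]$, so that $F_0=g(x)$ and $F_K=\bar F$. We have
$$
F_{j-1}-F_j=\xi_{\omega(j)}\,d_j,\qquad d_j=\mathbb E\big[\xi_{\omega(j)}F\mid\xi_k,\ k\notin A_j\big].
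$$
Rerandomizing the signs in $A_j$ produces exactly the points $x^{A_j,\zeta}$. Thus $|d_j|=|b_{\omega(j)}(x,y,A_j)|$.

Reveal the signs in the order $\omega(K),\dots,\omega(1)$. Each $d_j$ is known before $\xi_{\omega(j)}$ is revealed. Using $\cosh r\le e^{r^2/2}$ at each stage gives, for all real $\alpha$,
$$
\mathbb E\exp\Big(\alpha\big(g(x)-\bar F\big)-\tfrac12\alpha^2W(x,y,\omega)\Big)\le1 .
$$
Take $\alpha=\pm2\lambda/a$. By Markov's inequality, the event that $|g(x)-\bar F|\ge a$ and $W(x,y,\omega)\le a^2/(2\lambda)$ has probability at most $2e^{-\lambda}$. Replacing $\xi$ by $-\xi$ gives the same bound with $x$ and $y$ exchanged. Finally, if $|g(x)-g(y)|\ge2a$, then one of the two values is at least $a$ away from $\bar F$. ∎

### Proof of Lemma 4.4

The expected number of queries is at most one by construction. By Hoeffding's inequality, each estimate of $b_k$ has error less than $\gamma/2$, except with probability $2e^{-\lambda}$. Non-parents have $b_k=0$, and the expected number of harvest repetitions is at most one. This proves part 2.

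*Part 1: the screen.* Take $t,\Delta,p$ from Lemma 4.2, and let $B$ be the least power of two with $B\ge1/p$. Both $B$ and $1/\Delta$ are moderate.

Consider the event of Lemma 4.3 with $a=\Delta/4$ and uniformly random $\omega$. Call $x$ *regular* if the conditional probability of this event given $x$ is at most $\beta/8$. By Markov's inequality, $x\sim P$ is irregular with probability at most $32e^{-\lambda}/\beta$.

By Hoeffding's inequality, each estimate of $g$ in the screen is accurate to $\Delta/8$, except with probability $2e^{-\lambda}$. The fraction of a point's neighbors at which $g$ changes by at least $\Delta$ is within $\beta/4$ of its expectation, except with probability $2e^{-\lambda}$. The same holds for changes of at least $\Delta/2$. When all these bounds hold, every $(t,\Delta,\beta)$-unstable point passes, and every passing point is $(t,\Delta/2,\beta/4)$-unstable.

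Some screened point is $(t,\Delta,\beta)$-unstable with probability at least $1-1/e$. We take a union bound over a moderate number of exceptional events. With probability at least $1/2$, the screen therefore selects a point that is regular and $(t,\Delta/2,\beta/4)$-unstable. Call such a point *good*.

*Part 1: the harvest.* Fix a good $x$. With probability at least $\beta/8$ over $y$ and $\omega$,
$$
W(x,y,\omega)+W(y,x,\omega)\ge\frac{\Delta^2}{32\lambda}.
$$
This inequality survives replacing each summand $b^2$ by $\min\{b^2,\Delta^2\}$.

Given $A_j$, the element $\omega(j)$ is uniform in $A_j$, which contributes a weight $1/j$. This matches the way the harvest draws $A$, up to the normalizing constant $\sum_{j\le K}1/j\lesssim1$. So in one repetition,
$$
\mathbb E\sum_k\min\{b_k^2,\Delta^2\}\ \ge\ \frac\beta8\cdot\frac{\Delta^2}{32\lambda}\cdot\frac1{2\sum_{j\le K}1/j}\ \gtrsim\ \Delta^2 .
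$$
Only parents contribute to this sum. Apply (1) to $\min\{|b_k|,\Delta\}$, with $k$ a uniformly random parent. We obtain a power of two $\gamma\le\Delta$, with $1/\gamma$ moderate, such that
$$
\sum_kp_k\gtrsim\frac{\Delta^2}{\gamma^2},\qquad p_k:=\mathbb P(|b_k|\ge\gamma\mid x).
$$

A nonzero $b_k$ requires $x_k\ne y_k$. Hence $p_k\le t$ for all $k$, and $p_k=0$ for $k\in R$. The $1/t$ repetitions are independent given $x$, and each reports $k$ with probability at least $p_k/2$. So $k$ is reported with probability at least $1-e^{-p_k/(2t)}\ge p_k/(4t)$.

The value of $\gamma$ depends on $x$. However, it has $\lesssim1$ possible values, and the screen does not depend on $\gamma$. For one fixed $\gamma\le\Delta$, the expected number $\Upsilon$ of distinct new parents reported by the trial therefore satisfies
$$
\Upsilon\gtrsim\frac{\Delta^2}{t\gamma^2}.
$$
Since $\Upsilon\le s$, these parameters are admissible for a suitable absolute $C_1$.

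The trial has cost $\lesssim B/\Delta^2+1/(t\gamma^2)$. Using $\gamma\le\Delta$, $B\le2/p$ and Lemma 4.2,
$$
\frac{\text{cost}}{\Upsilon}\ \lesssim\ \frac{Bt+1}{\Delta^2}\ \lesssim\ \frac\kappa v .
$$
Probe picks these parameters with probability $\gtrsim1$ and then runs the trial with probability $1/\text{cost}$. This proves part 1.

*Part 3.* Fix any admissible parameters. Each screening query has marginal law $P$, so it contributes at most $\sqrt{2v}$ in expectation.

The selected point is one of $B$ draws from $P$, so its sub-probability law is at most $BP$. If the harvest started from $x\sim P$, each of its queries would have law $P$. Hence each harvest query has sub-probability law at most $BP$. By Cauchy–Schwarz, it contributes at most $\sqrt{2Bv}$.

By admissibility, the harvest makes $\lesssim s/\Delta^2$ queries, while the screen makes at least $B/\Delta^2$. The harvest's share of the cost is thus $\lesssim\min\{1,s/B\}\le\sqrt{s/B}$. The expected sum over the trial, divided by its cost, is therefore $\lesssim\sqrt v+\sqrt{s/B}\sqrt{Bv}\lesssim\sqrt{sv}$. ∎

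### Proof of Theorem 4.5

There are $nH$ steps, each making at most two queries in expectation. Grouping fails with probability at most $1/40$. Each query can be coupled to an exact one with failure probability at most $e^{-\lambda}$. Each step reports a non-parent with probability at most $2Ke^{-\lambda}$. Since $nHK$ is moderate, the coupling claim follows.

Now consider the idealized run. At most $s$ parents are ever added to $R$, so Lemma 4.4 gives
$$
\mathbb E\sum_{\rm steps}v\ \le\ nHv_0+\Lambda s\ \le\ 2\cdot10^{-4}H. \tag{2}
$$

Assigning slots at random upon discovery is equivalent to drawing a uniform $\phi$ at the start and revealing $\phi(k)$ when $k$ is found. Given the learner's history, the unrevealed part of $\phi$ is therefore uniform. Put $G(z)=f_\phi(z)/2+1/4$. At any step of round $i$, the conditional law of $G(z^i)$ given the history is that of $g(x)$ with $x\sim Q$.

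The bit $w_h$ has conditional mean $\mu=\mathbb E_Pg$, even when $\phi$ is also given. Moreover,
$$
\mathbb E\big[(\mu-G(z^i))^2\mid\text{history}\big]\le2\,\mathbb E_P(g-\theta)^2+2\,\mathbb E_Q(g-\theta)^2=4v .
$$

Include the random seed of $\mathcal A$ in its transcript, and condition on $\phi$ and on the transcript before answer $i$. In the oracle experiment, the answer equals $3/2$ with probability $G(z^i)$. In the emulation, this probability is the average over the $H$ steps of the conditional expectation of $\mu$.

For Bernoulli laws with $G\in[1/4,3/4]$, we have $\mathrm{kl}(\mu\|G)\le\frac{16}3(\mu-G)^2$. The chain rule, convexity of relative entropy and (2) now give
$$
\mathrm{KL}(\text{emulation}\,\|\,\text{oracle experiment})\le\frac{64}{3H}\,\mathbb E\sum_{\rm steps}v<0.005 .
$$
By Pinsker's inequality, the total variation distance is at most $1/20$. ∎

### Proof of Theorem 4.6

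Run Algorithm 2, abandoning it if it would exceed $200nH$ queries. Let $\hat z$ be the output of $\mathcal A$. Form $P$ and $Q$ from $\hat z$ and the final set $R$, and draw $\lceil\rho\rceil$ candidate interventions from $P$.

Let $E$ be the set of $\epsilon$-optimal global interventions. In the idealized run without the cap, $\mathbb E\,Q(E)$ is the probability that $\hat z$ is $\epsilon$-optimal for $f_\phi$. By Theorem 4.5, this is at least $2/3-1/20>0.6$.

Since $P(E)\ge Q(E)/\rho$, some candidate lies in $E$ with conditional probability at least $1-e^{-Q(E)}\ge Q(E)/2$. The coupling costs at most $0.05$ in probability, and the cap costs at most $0.01$. So an actual run produces a candidate in $E$ with probability more than $1/5$.

Repeat independently $\lceil5\log(2/\delta)\rceil$ times, including the grouping. The pooled candidates meet $E$ with probability at least $1-\delta/2$. Apply Median Elimination to them with parameters $(\eta,\delta/2)$. Each run uses $\lesssim(s+\rho)n$ samples, and the final selection uses $O(\rho\eta^{-2}\log^2(2/\delta))$. ∎

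### Proof of Theorem 4.7

*A bound with constant probability.* Consider the idealized run, and let $g^*=\max g$. For a step $e$, let $L_e$ be the sum of $g^*-g(x)$ over its queries. We have $g^*-g(x)\le(g^*-\theta_e)+|g(x)-\theta_e|$, so Lemma 4.4 gives
$$
\mathbb E[L_e\mid\text{history}]\lesssim D_e:=(g^*-\theta_e)+\sqrt{sv_e}.
$$
The quantity $D_e$ is nonnegative and is determined before the step. Writing $i(e)$ for the round containing $e$,
$$
\sum_eD_e\le H\sum_i\big(g^*-G(z^i)\big)+\sum_e\Big(|G(z^{i(e)})-\theta_e|+\sqrt{sv_e}\Big).
$$

The sum over $i$ is half the regret of $\mathcal A$ on $f_\phi$. By Markov's inequality and Theorem 4.5, it exceeds $5\mathcal R$ with probability at most $3/20$. By (2) and Cauchy–Schwarz, the last sum has expectation at most
$$
(\sqrt2+\sqrt s)\,\mathbb E\sum_e\sqrt{v_e}\le2H\sqrt{sn}.
$$
Hence $\sum_eD_e\le D:=5H\mathcal R+20H\sqrt{sn}$ with probability at least $3/4$.

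Now sum $L_e$ only over those steps at which the running total of the $D_e$, including the current term, is at most $D$. This sum has expectation $\lesssim D$. Apply Markov's inequality at level $1/10$, and then the coupling. Recall that a query uses $\lceil8\lambda\rceil$ samples. With probability at least $1/2$, the actual run has total regret at most a known number $\Gamma\lesssim D$. The run lasts at least $nH\ge T$ rounds, and we truncate it at $T$.

*A bound in expectation.* We use an elimination rule of the kind studied by Pacchiano et al. (2020). Run $m=\lceil\log_2T\rceil$ independent copies in rotation, and put $w=\sqrt{2T\log(2mT^2)}$. After each cycle, discard any copy whose total observed outcome trails that of the best remaining copy by more than $\Gamma+2w$.

With probability at least $1-2/T$, some copy has regret at most $\Gamma$, and all partial sums of the noise in all copies are at most $w$ in absolute value. On this event, that copy is never discarded. Any copy that survives a cycle then has regret at most $2\Gamma+4w$ so far. The total expected regret is at most $m(2\Gamma+4w+1)+2$. Since $\sqrt T\le D$, this is the claimed bound.

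*Tightness.* Take the class of Theorem 2.1 with its parameter $n$ equal to $d$. The oracle can run its PAC algorithm $O(\log T)$ times, compare the outputs with $O(\log T)$ samples each, and commit to the best. Its regret at every horizon is $O(\min\{T,d\log^2T\})=\tilde O(\sqrt{dT})$.

Suppose a learner has expected regret at most $T/6$ on all the instances in that proof. All nonzero gaps are at least $1/2$, so a uniformly random one of its $T$ actions is optimal with probability at least $2/3$. The proof of Theorem 2.1 excludes this for some $T=\tilde\Theta((s+\rho)d)$. At that horizon, the learner's worst-case regret exceeds $T/6=\tilde\Omega(\sqrt{(s+\rho)dT})$. ∎

### Proof of Corollary 4.8

Along with its slot, give each found parent $k$ an independent uniform shift $c_k$ modulo $M$, and set it to $z_{\phi(k)}+c_k$. Under $P$, draw all other coordinates uniformly from $[M]$. For the analysis, give the unfound parents independent uniform shifts as well.

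The mechanism in the oracle experiment now includes these shifts, and it still belongs to $\mathcal F$. Given the learner's history, the requested values of the unfound parents are independent and uniform. We may therefore take $Q=P$. The inequality $Q\le\rho P$ and Lemma 4.1 hold trivially with $\rho=1$. Nothing else in the upper-bound proofs depends on the alphabet. ∎

### Proof of Corollary 4.9

The law of $Y$ does not depend on whether or how non-ancestors are intervened on. An action in $[M+1]^K$ thus yields a 1-sub-Gaussian outcome whose mean depends on only $s$ coordinates, through a function in $\mathcal F$. The upper-bound proofs use no other property of the causal model. For binary variables, $\rho(s,3)=\Theta(s)$. ∎
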